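# Sharp spectral conditions for strong convergence of the proximal point algorithm with SP-iteration for normal linear mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** At step $n$, the proximal SP-iteration of Pakkaranang, Kumam and Cho applies a resolvent of a convex function, followed by relaxations of the $n$th powers of three mappings. We ask whether linearity forces strong convergence, as it does for the classical methods. It does not: with constant parameters, one orthogonal operator and a convex quadratic form can generate a sequence that converges only weakly. We then find the exact thresholds in real Hilbert spaces, for even convex functions, normal contractions, and proximal parameters that are bounded and bounded away from zero. Suppose that the spectral points $re^{i\theta}$ near $1$ satisfy $r\le e^{-|\theta|\eta(|\theta|)}$, where $\eta$ is nondecreasing. For constant relaxation parameters in $(0,1)$, this guarantees strong convergence if and only if $\int_0^1\sqrt{\eta(t)}\,dt/t=\infty$. For arbitrary relaxation parameters bounded away from $0$ and $1$, it does so if and only if $\int_0^1\eta(t)\,dt/t=\infty$.

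**Keywords** Proximal point algorithm · SP-iteration · Strong convergence · Normal operator · Even convex function

**Mathematics Subject Classification (2010)** 47H09 · 47J25 · 47B15 · 65K10

## 1 Introduction

The proximal point algorithm goes back to Martinet [1] and Rockafellar [2]. Schu [3] used the power $T^n$ in the $n$th step of the Mann iteration in order to treat asymptotically nonexpansive mappings. Pakkaranang, Kumam and Cho [4] combined both ideas with the SP-iteration of Phuengrattana and Suantai [5], for asymptotically quasi-nonexpansive mappings in CAT(0) spaces. In a real Hilbert space $H$, their algorithm starts from $x_1\in H$ and reads

$$
\begin{cases}
z_n=\arg\min_{y\in H}\big[f(y)+\frac1{2\lambda_n}\|y-x_n\|^2\big],\\
w_n=(1-\alpha_n)z_n+\alpha_nR^nz_n,\\
y_n=(1-\beta_n)w_n+\beta_nS^nw_n,\\
x_{n+1}=(1-\gamma_n)y_n+\gamma_nT^ny_n .
\end{cases}\tag{1.1}
$$

It seeks a point of $\omega=F(R)\cap F(S)\cap F(T)\cap\arg\min f$, where $F(\cdot)$ denotes the fixed point set. The strong convergence theorems in [4] assume semi-compactness or an error bound.

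For nonlinear data some extra assumption is needed, as the examples of Genel and Lindenstrauss [6], Güler [7] and Hundal [8] show. Linearity or symmetry usually removes this need.

- Products of orthogonal projections converge strongly when the order is periodic (Halperin [9]) or quasi-periodic (Sakai [10]).
- For even convex functions, strong convergence holds for the gradient flow (Bruck [11]) and for the proximal point algorithm (Brézis and Lions [12]).
- The iterates of a linear averaged mapping converge strongly (Baillon, Bruck and Reich [13]). Bauschke and Gao [14] and Bartz, Bauschke and Gao [15] extended this to variable relaxations of one linear mapping.

Paszkiewicz [16] and Kopecká and Müller [17] constructed divergent products of projections, but with a specially designed order that is not quasi-periodic. Spectral conditions at the point $1$, in the form of Stolz domains, are used by Badea and Seifert [18] to study the powers of a fixed product.

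Algorithm (1.1) is cyclic, but its powers make it non-stationary even when all parameters are constant. This suggests a question that we have not found in the literature: *does (1.1) converge strongly when the mappings are linear and $f$ is quadratic or, more generally, even?*

We answer it for normal operators. Such an operator is asymptotically quasi-nonexpansive exactly when it is a contraction, that is, has norm at most $1$. For a nondecreasing function $\eta:[0,\pi]\to[0,1]$, put

$$\Gamma_\eta=\{re^{i\theta}:|\theta|\le\pi,\ 0\le r\le e^{-|\theta|\eta(|\theta|)}\}.$$

A normal contraction is *of type $\eta$* if the part of its complex spectrum in some neighbourhood of $1$ lies in $\Gamma_\eta$. Every normal contraction is of type $0$, self-adjoint contractions are of every type, and a positive constant $\eta$ gives a Stolz condition. We work under the following hypothesis.

**(H)** The function $f:H\to(-\infty,\infty]$ is proper, convex, lower semi-continuous and even. The operators $R,S,T$ are of type $\eta$. Moreover, $0<a\le\alpha_n,\beta_n,\gamma_n\le c<1$ and $0<\lambda\le\lambda_n\le\Lambda<\infty$ for all $n$.

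In Section 3 we prove strong convergence when $\alpha_n,\beta_n,\gamma_n$ are constant and $\int_0^1\sqrt{\eta(t)}\,dt/t=\infty$, and for all parameters in (H) when $\int_0^1\eta(t)\,dt/t=\infty$. In Section 4 we construct a counterexample for every $\eta$ that violates the respective condition. In particular, (1.1) can fail to converge in norm with constant parameters, a quadratic $f$ and a single orthogonal operator.

## 2 Preliminaries

We write $A\lesssim B$ or $A=O(B)$ when $|A|\le CB$ with $C$ independent of the running indices and variables, and $A\asymp B$ when $A\lesssim B\lesssim A$. Under (H) we have $0\in\omega$, and we normalize $f(0)=\min f=0$. Put

$$(T_1,T_2,T_3)=(R,S,T),\quad (t_n^1,t_n^2,t_n^3)=(\alpha_n,\beta_n,\gamma_n),\quad (x_n^1,x_n^2,x_n^3)=(z_n,w_n,y_n).$$

Then

$$x_n-x_{n+1}=(x_n-z_n)+\sum_{j=1}^3t_n^j(I-T_j^n)x_n^j.\tag{2.1}$$

**Lemma 2.1** *Assume (H). Then $\|x_n\|^2$ decreases to a limit $\ell$, and $\{x_n\}$ converges weakly to some $x^*\in\omega$. There are $\delta_n\ge0$ with $\sum\delta_n^2<\infty$ such that, for all $n,m,j$:*

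1. *$\|x_n-x_n^j\|$, $\|x_n-x_{n+1}\|$ and $\|(I-T_j^n)x_n^j\|$ are at most $\delta_n$;*
2. *$\langle(I-T_j^n)x_n^j,x_n^j\rangle+\|(I-T_j)x_n^j\|^2\le\delta_n^2$;*
3. *$-\langle x_n-z_n,z_m\rangle\le\delta_n^2+\delta_m^2$.*

*Proof* The definition of $z_n$ gives

$$\langle x_n-z_n,y-z_n\rangle\le\lambda_n(f(y)-f(z_n))\qquad(y\in H).\tag{2.2}$$

Taking $y=0$ yields $0\le\lambda_nf(z_n)\le\langle x_n-z_n,z_n\rangle$. Every contraction $U$ satisfies $\|x-Ux\|^2\le2\langle x-Ux,x\rangle$. Expanding the squares in (1.1), we therefore obtain

$$
\begin{aligned}
D_n:=\|x_n\|^2-\|x_{n+1}\|^2\ge{}&\|x_n-z_n\|^2+2\langle x_n-z_n,z_n\rangle\\
&+2a(1-c)\sum_j\langle(I-T_j^n)x_n^j,x_n^j\rangle .
\end{aligned}\tag{2.3}
$$

Let $\delta_n$ be a large constant multiple of $(D_n+D_{n+1})^{1/2}$. Statement (1) and the bound on the first term in (2) follow from (2.3). For the second term, use

$$\|(I-T_j)x_n^j\|\le\|(I-T_j^n)x_n^j\|+\|(I-T_j^{n+1})x_{n+1}^j\|+2\|x_{n+1}^j-x_n^j\|.$$

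Taking $y=-z_m$ in (2.2) and using evenness gives $-\langle x_n-z_n,z_m\rangle\le D_n+(\Lambda/\lambda)D_m$, which proves (3).

Finally, $f(z_n)\to0$, $x_n-z_n\to0$ and $(I-T_j)x_n\to0$, so all weak cluster points lie in $\omega$. Since $\|x_n-y\|$ is nonincreasing for every $y\in\omega$, Opial's lemma gives weak convergence. □

To prove strong convergence, it thus suffices to show that $\ell\le\|x^*\|^2$. We shall use the following consequence of Hardy's inequality:

$$\sum_m\frac{u_m}m\sum_{n\le m}u_n\le2\sum_nu_n^2\qquad(u_n\ge0).\tag{2.4}$$

For $|\mu|\le1$, put

$$d_n(\mu)=\operatorname{Re}(1-\mu^n)+|1-\mu|^2,\qquad q_n(\mu)=\frac{1-\mu^n}n .$$

By the spectral theorem, the complexification of $T_j$ is multiplication by a function $\mu$, with values in its spectrum, on some space $L^2(\Omega_j)$. If $\xi_n^j$ represents $x_n^j$, then Lemma 2.1(2) says that

$$\int_{\Omega_j}d_n(\mu)|\xi_n^j|^2\le\delta_n^2.\tag{2.5}$$

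Fix $r_0\in(0,1/2)$ such that all spectral points of $R,S,T$ with $|1-\mu|\le r_0$ lie in $\Gamma_\eta$. Write such a point as $\mu=e^{-\zeta}$, where $\zeta=\rho-i\theta$ and $|\theta|\le1$. We have $|1-\mu^n|\le\min\{2,n|\zeta|\}$ and $|1-\mu^n|^2\le2d_n$. Since $1-r\cos\phi\ge\max\{1-r,(1-\cos\phi)/2\}$ for $r\in[0,1]$, we also have

$$d_n\gtrsim\min\{1,n\rho\}+\theta^2+\operatorname{dist}(n\theta,2\pi\mathbb Z)^2.\tag{2.6}$$

Either $\rho\ge|\zeta|/2$ or $|\theta|\ge|\zeta|/2$. Hence

$$\rho\ge\tfrac12\eta(t/2)|\zeta|\quad\text{whenever }|\zeta|\ge t>0.\tag{2.7}$$

The next lemma is the source of the square root in our first condition.

**Lemma 2.2** *Suppose that $\epsilon_m:=\sqrt{\eta(1/(2m))}>0$ for all $m$. There are Borel functions $K_{n,m}\ge0$, for $n<m$, such that, uniformly over the spectral points $\mu$ of $R,S,T$,*

$$|q_n-q_m|\le\frac Cn\sqrt{d_nd_m}+K_{n,m}$$

*and, for all $u_n\ge0$,*

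$$\sum_{n<m}\frac{n\epsilon_m}{m-n}K_{n,m}u_nu_m\lesssim\sum_nd_nu_n^2.\tag{2.8}$$

*Proof* We take $K_{n,m}=0$ in three cases.

- If $|1-\mu|>r_0$, then $d_n,d_m\gtrsim1$, while $|q_n-q_m|\le4/n$.
- The same bounds hold if $m\le2n$ and $m\rho>1/2$.
- If $m|\zeta|\le1$, then $q_n=\zeta\int_0^1e^{-n\zeta t}dt$ gives $|q_n-q_m|\le m|\zeta|^2$, while (2.6) gives $\sqrt{d_nd_m}\gtrsim nm|\zeta|^2$.

For all other pairs take $K_{n,m}=|q_n-q_m|$. These pairs satisfy $m|\zeta|>1$, so $\rho\ge\epsilon_m^2|\zeta|/2$ by (2.7).

Consider first those with $m>2n$. By (2.6), $d_m\gtrsim\epsilon_m^2$ and $d_n\gtrsim\epsilon_m^2n^2/m^2$. Thus

$$K_{n,m}\le\frac{\sqrt{2d_n}}n+\frac{\sqrt{2d_m}}m\lesssim\frac{\sqrt{d_nd_m}}{n\epsilon_m}.$$

Since $m-n>m/2$, their contribution to (2.8) is controlled by (2.4).

The remaining pairs satisfy $n<m\le2n$, $m\rho\le1/2$ and $m|\zeta|>1$. Hence $|\theta|\ge|\zeta|/2$, and by symmetry we may assume $\theta>0$. We have $\epsilon_m^2\le2\rho/\theta$ and

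$$n(q_n-q_m)=\mu^m-\mu^n+\frac{m-n}m(1-\mu^m).$$

Therefore

$$\frac{n\epsilon_m}{m-n}K_{n,m}\lesssim\sqrt{\rho/\theta}\,\min\Big\{\theta,\frac1{m-n}\Big\}.$$

Because $2u_nu_m\le(d_n/d_m)u_n^2+(d_m/d_n)u_m^2$, it suffices to show, for each index $k$ occurring in such a pair, that

$$\sqrt{\rho/\theta}\,\sum_l\frac{\min\{\theta,|l-k|^{-1}\}}{d_l}\lesssim1,\tag{2.9}$$

where $l$ runs over the indices paired with $k$.

Here $k/2\le l\le2k$, $l\rho\le1/2$ and $k\theta\ge1/4$. Put $b^2=k\rho+\theta^2$. By (2.6), $d_l\gtrsim b^2+\operatorname{dist}(l\theta,2\pi\mathbb Z)^2$. Divide the indices $l$ into the blocks $r\le|l-k|\theta<r+1$, with integers $0\le r\le k\theta$. In each block the points $l\theta$ are $\theta$-separated and lie in two intervals of length $1$. Comparison with an integral gives

$$\sum_{l\text{ in the block}}\frac\theta{d_l}\lesssim\frac\theta{b^2}+\frac1b\le\frac2{\sqrt{k\rho}}.$$

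On the $r$th block, $\min\{\theta,|l-k|^{-1}\}\le2\theta/(r+1)$. The left side of (2.9) is thus $O\big(\log(2+k\theta)/\sqrt{k\theta}\big)=O(1)$. □

## 3 Convergence theorems

### 3.1 Constant relaxation parameters

In the stationary theory of [13], one studies the correlations $\langle x_n,x_{n+h}\rangle$. We adapt this idea. Since $I-T^n$ is close to $n(I-T)$ on the spectrum very near $1$, the appropriate time variable is now about $n^2/2$.

**Theorem 3.1** *Assume (H), and let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ be constant. If*

$$\int_0^1\sqrt{\eta(t)}\,\frac{dt}t=\infty,\tag{3.1}$$

*then the sequence (1.1) converges strongly to a point of $\omega$.*

*Proof* By (3.1) and monotonicity, $\eta>0$ on $(0,\pi]$, so Lemma 2.2 applies. Put $s_n=n(n-1)/2$ and $I_n=[s_n,s_{n+1})$, so that $I_n$ has length $n$. Let $x(s)$ be the piecewise affine curve with $x(s_n)=x_n$. For $h\ge1$, define

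$$F_h(s)=\langle x(s),x(s+h)\rangle.$$

For almost every $s$, with $s\in I_n$ and $s+h\in I_m$, we have $n\le m$ and

$$F_h'(s)=-\frac1n\langle x_n-x_{n+1},x(s+h)\rangle-\frac1m\langle x(s),x_m-x_{m+1}\rangle.$$

Insert (2.1). In the terms containing $T_j$, replace $x(s)$ and $x(s+h)$ by $x_n^j$ and $x_m^j$. In the proximal terms, replace them by $z_n$ and $z_m$. By Lemma 2.1(1), the total error is $O(\delta_n\delta_m/n)$. Now use Lemma 2.1(3) and the equality $t_n^j=t_m^j$ to get

$$F_h'(s)\le\frac Cn(\delta_n^2+\delta_m^2)+\sum_j\int_{\Omega_j}|q_n+\overline{q_m}|\,|\xi_n^j||\xi_m^j|.$$

Moreover,

$$|q_n+\overline{q_m}|\le2\min\{\operatorname{Re}q_n,\operatorname{Re}q_m\}+|q_n-q_m|\le\frac2n\sqrt{d_nd_m}+|q_n-q_m|.$$

Lemma 2.2 and (2.5) therefore yield

$$F_h'(s)\le C\Big(\frac{\delta_n^2}n+\frac{\delta_m^2}m\Big)+b_{n,m},\tag{3.2}$$

where $b_{n,n}=0$ and, for $n<m$,

$$b_{n,m}=\sum_j\int_{\Omega_j}K_{n,m}|\xi_n^j||\xi_m^j|+\frac{C\delta_m^2}n\,\mathbf 1_{\{m>2n\}}.$$

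By (2.8), (2.5) and $\sum_{n<m/2}(m-n)^{-1}\le1$,

$$\sum_{n<m}\frac{n\epsilon_m}{m-n}\,b_{n,m}<\infty.\tag{3.3}$$

Let $n(s)$ be the index with $s\in I_{n(s)}$, and put $G(h)=\int_0^{h^2}b_{n(s),n(s+h)}\,ds$. We claim that $\liminf_{h\to\infty}G(h)=0$.

If $s\le h^2$, then $m=n(s+h)\le3h$, and so $\sqrt{\eta(1/(6h))}\le\epsilon_m$. Also,

$$\iint_{I_n\times I_m}\frac{ds\,ds'}{s'-s}\le\frac{4n}{m-n}\qquad(n<m).$$

Indeed, for $m=n+1$ the integral is at most $2n+1$, and for $m\ge n+2$ we have $s'-s\ge m(m-n)/4$. By Tonelli's theorem and (3.3),

$$\int_1^\infty G(h)\sqrt{\eta(1/(6h))}\,\frac{dh}h\le4\sum_{n<m}\frac{n\epsilon_m}{m-n}\,b_{n,m}<\infty.$$

The claim now follows from (3.1).

Fix $N$ and integrate (3.2) over $[s_N,h^2]$, for large $h$:

$$F_h(h^2)-F_h(s_N)\le2C\sum_{k\ge N}\delta_k^2+G(h).$$

As $h\to\infty$, weak convergence gives $F_h(s_N)\to\langle x_N,x^*\rangle$. For $s\ge h^2$ we have $n(s)\ge h$, and so $\|x(h^2+h)-x(h^2)\|\le\sup_{k\ge h}\delta_k\to0$. Hence $F_h(h^2)\to\ell$. By the claim,

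$$\ell-\langle x_N,x^*\rangle\le2C\sum_{k\ge N}\delta_k^2.$$

Letting $N\to\infty$ gives $\ell\le\|x^*\|^2$. □

### 3.2 Variable relaxation parameters

For variable parameters, the cancellation between $q_n$ and $\overline{q_m}$ is lost. We argue instead in the manner of Sakai [10].

**Theorem 3.2** *Assume (H). If*

$$\int_0^1\eta(t)\,\frac{dt}t=\infty,\tag{3.4}$$

*then the sequence (1.1) converges strongly to a point of $\omega$.*

*Proof* Put $\eta_m=\eta(1/(2m^3))>0$. By (3.4), $\sum\eta_m/m=\infty$. For $n\le m$, all spectral points satisfy

$$|1-\mu^n|\lesssim m^{-2}+\eta_m^{-1}\sqrt{d_nd_m}.$$

This is clear if $|1-\mu|>r_0$ or $|\zeta|\le m^{-3}$. Otherwise, (2.6) and (2.7) give $d_n,d_m\gtrsim\eta_m\min\{1,n|\zeta|\}\gtrsim\eta_m|1-\mu^n|$.

Using (2.1), Lemma 2.1 and (2.5) as before, we obtain

$$-\langle x_n-x_{n+1},x_m\rangle\le C\big(\delta_n^2+\delta_m^2+m^{-2}+\eta_m^{-1}\delta_n\delta_m\big).$$

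Summation over $N\le n<m$ gives

$$\|x_m\|^2-\langle x_N,x_m\rangle\le C\Big(\sum_{n\ge N}\delta_n^2+\frac1m+G_m\Big),\qquad G_m=m\delta_m^2+\frac{\delta_m}{\eta_m}\sum_{n\le m}\delta_n.$$

By (2.4), $\sum\eta_mG_m/m<\infty$, so $\liminf G_m=0$. Letting $m\to\infty$ along a suitable subsequence, and then $N\to\infty$, gives $\ell\le\|x^*\|^2$. □

## 4 Examples

In this section we show that (3.1) and (3.4) are sharp. As in [8, 16], the iterates follow a weakly null curve of almost unit vectors. Our curves consist of bump functions that travel to infinity while spreading out.

**Lemma 4.1** *Let $\kappa\in\{1/2,1\}$ and suppose that $\int_0^1\eta(t)^\kappa\,dt/t<\infty$. There is a bounded, smooth, nonincreasing function $\sigma:(0,\infty)\to(0,\infty)$ such that $\sigma\ge1$ on $(0,2]$, $\sigma(t)\ge\eta(2\pi/t)^\kappa$ for $t\ge2$, and*

$$\int_1^\infty\sigma(t)\frac{dt}t<\infty,\qquad|t\sigma'(t)|\le\frac{\sigma(t)}{10},\qquad|t^k\sigma^{(k)}(t)|\le C_k\sigma(t).$$

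*In particular, $\sigma(t)\to0$ as $t\to\infty$, and $\sigma(t)\gtrsim t^{-1/10}$ for $t\ge1$.*

*Proof* Put $g(u)=1$ for $u\le\log2$ and $g(u)=\eta(2\pi e^{-u})^\kappa$ otherwise. This function is nonincreasing and integrable at $+\infty$. Define

$$\sigma(e^u)=\int_{\mathbb R}g(u-v)\operatorname{sech}(v/10)\,dv.$$

Restricting the integral to $v\ge0$ shows that $\sigma(e^u)\ge g(u)$. Integrability follows from $\int_0^\infty g(u-v)\,du\lesssim1+|v|$. The derivative bounds follow by differentiating the kernel. □

Let $\varepsilon=0$ if $\eta\equiv0$, and $\varepsilon=1$ otherwise. Define $Z(0)=1$ and

$$Z(\vartheta)=\exp\big(i\vartheta-\varepsilon|\vartheta|\,\sigma(2\pi/|\vartheta|)^{1/\kappa}\big)\qquad(\vartheta\in\mathbb R\setminus\{0\}).$$

Then $Z(-\vartheta)=\overline{Z(\vartheta)}$, and the closure of $Z(\mathbb R)$ lies in $\Gamma_\eta$. Consequently, if $A$ is a skew-adjoint operator on a real Hilbert space, then $Z[A]:=Z(-iA)$ is a real operator of type $\eta$. It is orthogonal when $\eta\equiv0$.

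Considering $|\vartheta|\le2\pi/n$ and $|\vartheta|>2\pi/n$ separately, we find that

$$|1-Z(\vartheta)^n+in\vartheta|\lesssim n^2\vartheta^2+n|\vartheta|\sigma(n)^{1/\kappa}.$$

Also $|1-Z(\vartheta)^n|\lesssim n|\vartheta|$. Hence

$$
\begin{aligned}
\|(I-Z[A]^n)u+nAu\|&\lesssim n^2\|A^2u\|+n\sigma(n)^{1/\kappa}\|Au\|,\\
\|(I-Z[A]^n)u\|&\lesssim n\|Au\|.
\end{aligned}\tag{4.1}
$$

Both examples will have the form $x_{n+1}=M_nx_n$, with linear contractions $M_n$. Each power $Z(\vartheta)^n$ is real for only countably many $\vartheta$. For the operators used below, this implies that $\omega=\{0\}$ and that each factor of $M_n$ is injective and normal, hence has dense range.

It therefore suffices to find an index $N$ and a vector $x_N$ whose subsequent orbit does not tend to $0$ in norm. Indeed, by density of the range of $M_{N-1}\cdots M_1$, the starting points $x_1$ with $\|x_n\|\to0$ then form a proper closed subspace. Outside this subspace, the convergence in Lemma 2.1 is only weak.

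**Theorem 4.2** *Suppose that (3.1) fails, and fix $\gamma\in(0,1)$ and $\lambda>0$. There are a separable Hilbert space $H$, a closed subspace $V$ and an operator $T$ of type $\eta$ with the following property. For*

$$f=\tfrac12\operatorname{dist}(\cdot,V)^2,\qquad R=S=I,\qquad\gamma_n=\gamma,\qquad\lambda_n=\lambda,$$

*the sequence (1.1) fails to converge strongly for every $x_1$ outside a proper closed subspace. If $\eta\equiv0$, then $T$ is orthogonal.*

*Proof* **Construction.** Take $\kappa=1/2$ and put

$$W(t)=t^2\sigma(t),\qquad\chi(t)=tW'(t)/W(t)\in[19/10,2],\qquad\tau=\tau(s)=\sqrt{2s}.$$

On the real Hilbert space $H=L^2(\mathbb R;\mathbb R)\oplus L^2((1,\infty);\mathbb C)$, let $U=U_0\oplus U_1$. Here $U_0=Z[\gamma^{-1}d/ds]$, and $U_1$ is multiplication by $Z(2\pi/\tau)$. Set $T=U^*$.

For real $\phi\in C_c^\infty(1,\infty)$, define

$$B\phi=b_0\phi+ib_1\phi',\qquad b_0=(\tau\sigma(\tau))^{-1/2},\qquad b_1=\frac{\tau\chi(\tau)}{4\pi\gamma b_0}.$$

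Let $V$ be the closure of the set of pairs $(\phi,B\phi)$, and let $P$ be the orthogonal projection onto $V$. Then $z_n=Px_n+(1+\lambda)^{-1}(I-P)x_n$.

Fix a real $\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|_2=1$. For large $t$ and $n$, put

$$u_t(s)=W(t)^{-1/2}\varphi\Big(\frac{s-t^2/2}{W(t)}\Big),\qquad g_n=(u_n,Bu_n)\in V,$$

$$r_n=g_{n+1}-g_n-\gamma(I-U^n)g_n .$$

The idea is that $U_0$ translates the bump $u_n$. The function $Z(2\pi/\tau)^n$ is close to $1$ on the support of $u_n$, and its phase changes sign at the centre. This stretches the bump with little loss of norm. We shall prove that, with $e_n=\sigma(n)/n$,

$$\|g_n\|\to1,\qquad\|g_{n+1}-g_n\|^2+\|r_n\|^2\lesssim e_n,\qquad\|Pr_n\|\lesssim e_n.\tag{4.2}$$

**The first component.** Abbreviate $\sigma=\sigma(n)$, $W=W(n)$, $\chi=\chi(n)$, $u=u_n$ and $y=s-n^2/2$. From now on primes denote derivatives in $s$. By Lemma 4.1, $(n\sigma)^{-2}\lesssim(n\sigma)^{-3/2}\lesssim e_n$.

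For large $n$ and $t\in[n,n+1]$, the function $u_t$ is supported in $\{|y|\le3W\}$, and

$$\|\partial_t^j\partial_s^ku_t\|\lesssim(n\sigma)^{-j}W^{-k}\qquad(j+k\le2).$$

Direct differentiation gives

$$\partial_tu_t\big|_{t=n}=-nu'-\frac\chi n\Big(yu'+\frac u2\Big).$$

By Taylor's formula and (4.1), with an error measured in $L^2$,

$$u_{n+1}-u_n-\gamma(I-U_0^n)u_n=-\frac\chi n\Big(yu'+\frac u2\Big)+O(e_n).\tag{4.3}$$

**The second component.** On $\{|y|\le3W\}$ we have $\tau=n(1+O(\sigma))$ and $\chi(\tau)=\chi+O(\sigma)$. Furthermore,

$$b_0\asymp(n\sigma)^{-1/2},\qquad b_1\asymp Wb_0,\qquad b_k'=O(b_k/n^2)\quad(k=0,1).$$

Consequently,

$$\|Bu\|\lesssim(n\sigma)^{-1/2},\qquad\|B(u_{n+1}-u_n)\|\lesssim(n\sigma)^{-3/2}\lesssim e_n.\tag{4.4}$$

Write $Z(2\pi/\tau)^n=e^{-\nu+i\psi}$, where $\psi=2\pi(n/\tau-1)$ and $\nu=2\pi\varepsilon(n/\tau)\sigma(\tau)^2$. On the same interval,

$$\psi=-\frac{2\pi y}{n^2}+O(\sigma^2),\quad\psi'=-\frac{2\pi}{n^2}(1+O(\sigma)),\quad\nu=O(\sigma^2),\quad\nu'=O(\sigma^2/n^2).$$

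Thus $1-Z(2\pi/\tau)^n=p_1+ip_2$, where

$$p_1=O(\sigma^2),\quad p_1'=O(\sigma^2/W),\quad p_2=\frac{2\pi y}{n^2}+O(\sigma^2),\quad p_2'=\frac{2\pi}{n^2}(1+O(\sigma)).$$

In particular, $p_1+ip_2=O(\sigma)$. Together with (4.1) and (4.4), this gives

$$\|(I-U^n)g_n\|\lesssim(n\sigma)^{-1}+(\sigma/n)^{1/2},\qquad\|g_{n+1}-g_n\|\lesssim(n\sigma)^{-1}.$$

The first two assertions in (4.2) follow.

For the third, put $\Psi=2\gamma p_2b_0b_1=p_2\tau\chi(\tau)/(2\pi)$. Integration by parts gives, for real $\phi\in C_c^\infty(1,\infty)$,

$$-\gamma\langle(I-U_1^n)Bu,B\phi\rangle=\int\Big[\Psi u'+\frac12\Psi'u-\gamma p_1b_0^2u+\gamma(p_1b_1^2u')'\Big]\phi\,ds.$$

The last two terms in the bracket have $L^2$ norm $O(\sigma^2/(n\sigma))=O(e_n)$. Moreover,

$$\Psi=\frac\chi ny+O(n\sigma^2),\qquad\Psi'=\frac\chi n+O(e_n),\qquad n\sigma^2\|u'\|\lesssim e_n.$$

The bracket therefore equals $\frac\chi n(yu'+u/2)+O(e_n)$ in $L^2$, and its main term cancels that of (4.3). With (4.4), we obtain

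$$|\langle r_n,(\phi,B\phi)\rangle|\lesssim e_n(\|\phi\|+\|B\phi\|).$$

This completes the proof of (4.2).

**Divergence.** Start the iteration at a large time $N$ from $x_N=g_N$. We have $x_n-z_n=\lambda(I-P)z_n$ and $x_{n+1}-z_n=-\gamma(I-T^n)z_n$. By (2.3), uniformly in $N$,

$$\sum_{n\ge N}\big(\|(I-P)z_n\|^2+\|x_{n+1}-z_n\|^2\big)\lesssim1.$$

Since $g_n\in V$, we have $\langle x_n,g_n\rangle=\langle z_n,g_n\rangle$. Hence

$$
\begin{aligned}
\langle x_{n+1},g_{n+1}\rangle-\langle x_n,g_n\rangle={}&\langle x_{n+1}-z_n,g_{n+1}-g_n\rangle\\
&+\langle z_n,Pr_n\rangle+\langle(I-P)z_n,r_n\rangle.
\end{aligned}
$$

Put $E_N=\sum_{n\ge N}e_n$, which tends to $0$ by Lemma 4.1. Summation, (4.2) and the Cauchy–Schwarz inequality give

$$\langle x_n,g_n\rangle\ge\|g_N\|^2-C\big(E_N+\sqrt{E_N}\big)\ge\tfrac12\qquad(n\ge N)$$

when $N$ is large enough. Thus $\|x_n\|\not\to0$. □

**Theorem 4.3** *Suppose that (3.4) fails, and let $0<a<c<1$. There are operators $S,T$ of type $\eta$ on $L^2(\mathbb R)$ and parameters $\gamma_n\in\{a,c\}$ with the following property. For $f=0$, $R=I$ and $\beta_n=a$, the sequence (1.1) fails to converge strongly for every $x_1$ outside a proper closed subspace.*

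*Proof* Take $\kappa=1$ and put

$$Q=\frac{a+2c}{a+c}\cdot\frac23>1.$$

Choose a smooth function $v:\mathbb R\to[1,2]$ such that $v=1$ on a neighbourhood of $(-\infty,1]\cup\{Q\}$, $v=2$ near $\sqrt Q$, and $v(Qs)=v(s)$ for $s\ge1$. Define

$$A_0=-\frac d{ds},\qquad A_1=-v\frac d{ds}-\frac{v'}2,\qquad S=Z[A_0],\qquad T=Z[A_1].$$

The change of variable $\int ds/v$ shows that $A_1$ is unitarily equivalent to the skew-adjoint operator $A_0$.

Let a point move from $1$ to $\sqrt Q$ with velocity $a+cv(s)$, and then to $Q$ with velocity $a+av(s)$. Choose its starting time $t_0>0$ so that its arrival time is $Qt_0$. This defines a function $\gamma(t)\in\{a,c\}$ on $[t_0,Qt_0)$, which we extend by $\gamma(Qt)=\gamma(t)$. Let $\Phi_t$ be the flow of $\dot s=a+\gamma(t)v(s)$, with $\Phi_{t_0}$ the identity.

For an autonomous scalar equation with positive velocity, the derivative of the flow is the ratio of the final and initial velocities. On a small interval $J$ around $1$, we therefore have

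$$\Phi_{Qt_0}'=\frac{a+2c}{a+c}\cdot\frac{a+a}{a+2a}=Q.$$

Since $\Phi_{Qt_0}(1)=Q$, it follows that $\Phi_{Qt_0}(s)=Qs$ on $J$. By self-similarity, $\Phi_{Qt}=Q\Phi_t$ on $J$ for all $t\ge t_0$.

Let $u_t$ solve the transport equation $\partial_tu_t=(aA_0+\gamma(t)A_1)u_t$, with $u_{t_0}\in C_c^\infty(J)$ of norm $1$. Then $u_t(\Phi_t(s))\Phi_t'(s)^{1/2}=u_{t_0}(s)$. Hence $\|u_t\|=1$ and $u_{Qt}(s)=Q^{-1/2}u_t(s/Q)$. Scaling gives

$$\|A_ju_t\|\lesssim t^{-1},\qquad\|A_jA_ku_t\|\lesssim t^{-2}\qquad(j,k\in\{0,1\}).$$

When $s_n=n(n-1)/2\ge t_0$, put $\gamma_n=\gamma(s_n)$ and $g_n=u_{s_n}$. For the earlier indices put $\gamma_n=a$. Apply the first estimate in (4.1) to $S$ and $T$, and the second to $(I-T^n)A_0g_n$. This gives

$$M_ng_n=g_n+n(aA_0+\gamma_nA_1)g_n+O\big(n^{-2}+\sigma(n)/n\big).$$

By Taylor's formula, $g_{n+1}$ has the same expansion with error $O(n^{-2})$, unless $\gamma(t)$ switches in $[s_n,s_{n+1}]$. In that case the error is $O(1/n)$. The switching times form two geometric progressions, so these exceptional errors are summable.

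Thus $\sum\|M_ng_n-g_{n+1}\|<\infty$. For large $N$, the orbit starting from $x_N=g_N$ stays within distance $1/2$ of the unit vectors $g_n$. □

Combining the four theorems, we obtain the following.

**Corollary 4.4** *Fix a nondecreasing function $\eta:[0,\pi]\to[0,1]$, and consider all instances of (1.1), in all real Hilbert spaces, that satisfy (H).*

1. *All instances with constant $\alpha_n,\beta_n,\gamma_n$ converge strongly if and only if (3.1) holds.*
2. *All instances converge strongly if and only if (3.4) holds.*

**Example 4.5** Let $\eta(0)=0$ and $\eta(t)=(\log(e\pi/t))^{-p}$ for $t>0$, where $p>0$. Under (H), strong convergence always holds if $p\le1$. If $1<p\le2$, it holds for constant relaxation parameters but can fail for variable ones. If $p>2$, it can fail even when every parameter is constant.

**Remark 4.6** The divergence in Theorem 4.2 needs both the powers and the proximal step. If $T^n$ is replaced by $T$, the iteration applies one fixed linear averaged mapping, and it converges strongly by [13]. If the proximal step is omitted, strong convergence follows from the spectral theorem and dominated convergence, because $\prod_n(1-\gamma+\gamma\mu^n)=0$ whenever $|\mu|\le1$ and $\mu\ne1$.

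**Remark 4.7** Theorems 3.1 and 3.2 need neither semi-compactness nor an error bound, and the operators need not commute with each other or with the resolvents. They do not cover non-normal operators or unbounded $\{\lambda_n\}$.
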